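# Regression discontinuity design with binary outcomes: the minimax affine estimator and its sharp efficiency among all estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-sample minimax estimation in regression discontinuity designs with binary or bounded outcomes. Ishihara, Sawada, and Yata (2025) derive an estimator that minimizes the worst-case mean squared error over a Lipschitz class among linear shrinkage estimators with nonnegative weights. We show that it is the unique minimax estimator among all affine estimators, and we express its weights through a single scalar equation. We then show that, in every design and at every sample size, its risk is within the Ibragimov–Hasminskii factor $\mu^*\le1.25$ of the minimax risk among *all* estimators. No smaller factor is valid. The exact affine solution and the factor $\mu^*$ extend to every linear functional, including the treatment effect, and to every convex class that is invariant to relabeling the two outcomes. For convex classes that merely contain the constant function $1/2$, such as monotone classes, we obtain the exact minimax affine risk and the factor $2\mu^*$.

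## 1. Introduction

A regression discontinuity (RD) estimate often rests on a few observations near the cutoff, which makes finite-sample guarantees valuable. The minimax linear estimators of Armstrong and Kolesár (2018) and Imbens and Wager (2019) have such guarantees when the variance is known. If the errors are also Gaussian, no nonlinear estimator can reduce their worst-case mean squared error (MSE) by more than 20% (Donoho, 1994). Binary outcomes satisfy neither condition.

Ishihara, Sawada, and Yata (2025), henceforth ISY, treat binary outcomes directly. They estimate a Lipschitz regression function at the cutoff by $1/2+\sum_iw_i(Y_i-1/2)$, with $w_i\ge0$ and $\sum_iw_i\le1$. Their Theorem 2.1 reduces the worst-case MSE of such an estimator to a scalar maximization, so that the best weights solve a convex program. This leaves open whether other affine estimators do better, how much nonlinear estimators can gain, and what happens under other smoothness or shape restrictions.

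In this study, we address all three questions. First, we solve the minimax problem over all affine estimators, for any linear functional and any convex class that contains the constant function $1/2$. Although the variance depends on the unknown function, a prior on two points is exactly least favorable for affine estimators. In the Lipschitz class, the solution coincides with the ISY estimator and gives an explicit formula for it.

Second, we compare affine estimators with all estimators. Our main result (Theorem 3.1) states that, if the class is closed under $f\mapsto1-f$, then
$$
\text{minimax affine MSE}\ \le\ \mu^*\times\text{minimax MSE},\qquad\mu^*\le1.25,
$$
where $\mu^*$ is the constant of the Gaussian theory. The bound has no remainder term and allows success probabilities equal to zero or one. The constant is the best possible, even in the univariate Lipschitz model of ISY. We also show that, when the Lipschitz constant is positive and no observation lies exactly at the cutoff, the ISY estimator is minimax among all estimators if and only if it uses at most two observations.

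Our formula also sharpens the comparison with Gaussian-motivated weights. Theorem 3.1 of ISY shows that those weights are asymptotically as good as theirs for a regularly spaced scalar running variable. We replace this with a sharp finite-sample inequality that holds in every design and dimension.

These results belong to the literature on minimax estimation of linear functionals. The constant $\mu^*$ and the use of hardest one-dimensional subproblems come from Ibragimov and Hasminskii (1985), Donoho, Liu, and MacGibbon (1990), and Donoho (1994). For models that include Bernoulli observations, Juditsky and Nemirovski (2009) show that affine estimators give fixed-length confidence intervals within a constant factor of the shortest, the factor being 4.58 at the 95% level. Polyanskiy and Wu (2019) characterize the minimax MSE up to constants, with the factor $(1+\sqrt e)^2\approx7$ in their i.i.d. theorem. Both papers allow more general models than ours, but neither gives the exact affine risk or a sharp factor. Exact solutions for one binomial proportion are due to Hodges and Lehmann (1950) and, under range restrictions, Marchand and MacGibbon (2000). Hull (2026) and Sudijono, Dobriban, and Tchetgen Tchetgen (2026) solve a different problem with bounded outcomes, in which the randomness comes from treatment assignment.

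## 2. The minimax affine estimator and its properties

### 2.1. Setting

We condition on the running variables $R_i$ and the treatments $D_i$. The outcomes $Y_1,\dots,Y_n\in\{0,1\}$ are independent with means $f(D_i,R_i)$, where $f$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions. The target is a linear functional $Lf$, such as $f(1,R_0)$ or $f(1,R_0)-f(0,R_0)$ at a cutoff $R_0$. Define
$$
X_i\equiv Y_i-\tfrac12,\qquad\theta_i\equiv f(D_i,R_i)-\tfrac12,\qquad\theta_0\equiv L(f-\tfrac12).
$$
Estimating $Lf$ is equivalent to estimating $\theta_0$. Let $\Theta$ be the closure of the set of vectors $\theta=(\theta_0,\dots,\theta_n)'$ generated by $\mathcal F$. Taking the closure is harmless because the MSE of every estimator is a polynomial in $\theta$. Unless indicated otherwise, sums run over $i=1,\dots,n$.

**Assumption 2.1.** The set $\Theta\subset\mathbb R\times[-1/2,1/2]^n$ is compact and convex, $0\in\Theta$, and $\theta_0$ is not identically zero on $\Theta$.

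We maintain this assumption throughout. We call $\Theta$ *symmetric* if $\Theta=-\Theta$, which holds when $f\in\mathcal F$ implies $1-f\in\mathcal F$.

An affine estimator $c+\sum_iw_iX_i$ has
$$
\mathrm{MSE}(c,w,\theta)=b(\theta)^2+\sum_iw_i^2\left(\tfrac14-\theta_i^2\right),\qquad b(\theta)\equiv\theta_0-c-\sum_iw_i\theta_i .
$$
We study the two minimax risks
$$
V_{\rm aff}\equiv\inf_{(c,w)\in\mathbb R^{n+1}}\max_{\theta\in\Theta}\mathrm{MSE}(c,w,\theta),\qquad V_{\rm all}\equiv\inf_T\max_{\theta\in\Theta}E_\theta\left[(T(X)-\theta_0)^2\right],
$$
where $T$ ranges over all estimators. By Jensen's inequality, allowing randomized estimators does not change $V_{\rm all}$.

The model of ISY uses the observations on one side of the cutoff $R_0=0$ and has the symmetric parameter space
$$
\Theta_{\rm Lip}\equiv\left\{\theta\in[-\tfrac12,\tfrac12]^{n+1}:|\theta_i-\theta_j|\le C\|R_i-R_j\|\text{ for }0\le i,j\le n\right\}.
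$$
Their estimator minimizes the worst-case MSE subject to $c=0$ and $w\in\mathcal W\equiv\{w:w_i\ge0\text{ for all }i,\ \sum_iw_i\le1\}$.

**Remark 2.1.** A bound on any seminorm that vanishes on constants gives a symmetric class. Examples are Hölder classes and the bounded second derivative used by Imbens and Wager (2019). Adding monotonicity, as in Kwon and Kwon (2020), or concavity preserves Assumption 2.1 but generally destroys symmetry. The assumption excludes restrictions such as $f\le0.1$.

### 2.2. Computing the worst-case MSE of an affine estimator

Fix $(c,w)$ and write
$$
\mathrm{MSE}(c,w,\theta)=Q(\theta)+\tfrac14\sum_iw_i^2,\qquad Q(\theta)\equiv b(\theta)^2-\sum_iw_i^2\theta_i^2 .
$$
The function $Q$ is not concave. ISY maximize it by a monotonicity argument that uses both $w\in\mathcal W$ and the Lipschitz structure.

We use instead that $Q(0)=c^2\ge0$. Only the region $\{Q\ge0\}$ matters, and this region is the union of two second-order cones, one for each sign of $b$. On each cone $\sqrt Q$ is concave, a classical fact that goes with Aczél's inequality. Call $\bar\theta\in\Theta$ *stationary* if $\nabla Q(\bar\theta)'(\theta-\bar\theta)\le0$ for all $\theta\in\Theta$.

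**Theorem 2.1.** Let $(c,w)\in\mathbb R^{n+1}$ be arbitrary.

(i) We have $\max_{\theta\in\Theta}\mathrm{MSE}(c,w,\theta)=\max\{t_+,t_-\}^2+\frac14\sum_iw_i^2$, where $t_\pm$ are the values of the convex programs
$$
t_\pm\equiv\sup\Big\{t\ge0:\ \Big(t^2+\sum_iw_i^2\theta_i^2\Big)^{1/2}\le\pm b(\theta)\text{ for some }\theta\in\Theta\Big\},\qquad\sup\emptyset\equiv0 .
$$

(ii) If $\theta^+$ and $\theta^-$ are stationary, $Q(\theta^+)=Q(\theta^-)$, and $b(\theta^+)b(\theta^-)<0$, then both points maximize the MSE over $\Theta$.

All proofs are collected in Appendix A. Part (ii) shows that first-order conditions at two points certify a global worst case, and it drives the next result.

### 2.3. The minimax affine estimator

Let $\nu=(\pi,\theta^+,\theta^-)\in[0,1]\times\Theta^2$ denote the prior that puts mass $\pi$ on $\theta^+$ and $1-\pi$ on $\theta^-$. Set
$$
m\equiv\pi\theta^++(1-\pi)\theta^-,\qquad\delta\equiv\sqrt{\pi(1-\pi)}\,(\theta^+-\theta^-),\qquad v_i\equiv\tfrac14-m_i^2-\delta_i^2 .
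$$
Here $v_i\ge0$ is the prior mean of $\mathrm{Var}_\theta(Y_i)$. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define
$$
\Lambda(\nu)\equiv\sum_i\frac{\delta_i^2}{v_i},\qquad J(\nu)\equiv\frac{\delta_0^2}{1+\Lambda(\nu)},\qquad\psi(x)\equiv\frac{x^2}{1/4-x^2}.
$$

**Theorem 2.2.** (i) We have $V_{\rm aff}=\max_\nu J(\nu)>0$. If a maximizer has $v_i>0$ for all $i\ge1$, the unique minimax affine estimator is
$$
m_0+\frac{\delta_0}{1+\Lambda(\nu)}\sum_i\frac{\delta_i}{v_i}(X_i-m_i).
$$

(ii) If $\Theta$ is symmetric, then
$$
V_{\rm aff}=\max_{\theta\in\Theta}\frac{\theta_0^2}{1+\sum_i\psi(\theta_i)}.\tag{2.1}
$$
Every maximizer $\theta^*$ has $|\theta_i^*|<1/2$ for $i\ge1$, and the unique minimax affine estimator is $\sum_iw_i^*X_i$, where
$$
w_i^*=\frac{\theta_0^*}{1+\sum_j\psi(\theta_j^*)}\cdot\frac{\theta_i^*}{1/4-(\theta_i^*)^2}.\tag{2.2}
$$

If some $v_i$ vanishes in part (i), the proof constructs a minimax affine estimator as a limit of estimators of the same form.

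**Remark 2.2.** Problem (2.1) can be solved as one convex program. Substituting $t=1/\theta_0$ and $x=t\theta$ gives
$$
1/V_{\rm aff}=\min\Big\{t^2+\sum_it^2\psi(x_i/t):\ t>0,\ x\in t\Theta,\ x_0=1\Big\}.
$$
Each summand is convex, being the square of the perspective of the nonnegative convex function $\sqrt\psi$.

In the Lipschitz class, the problem reduces to a scalar equation. Let $d_i\equiv C\|R_i\|$, $a_i(h)\equiv\max\{h-d_i,0\}$, and
$$
G(h)\equiv\sum_i\frac{a_i(h)^4+d_ia_i(h)/4}{\{1/4-a_i(h)^2\}^2},\qquad h^*\equiv\sup\{h\in(0,\tfrac12):G(h)\le1\}.
$$
The function $G$ is continuous and nondecreasing on $[0,1/2)$ with $G(0)=0$, so $h^*$ can be found by bisection.

**Corollary 2.1.** If $\Theta=\Theta_{\rm Lip}$, then $\theta^*=(h^*,a_1(h^*),\dots,a_n(h^*))'$ solves (2.1), and the weights (2.2) belong to $\mathcal W$. Hence, the ISY estimator has the weights (2.2) and is the unique minimax estimator among all affine estimators.

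The weights are thus a triangular kernel divided by the least favorable variance. This accounts for the curvature that ISY observe numerically.

**Remark 2.3.** Consider the treatment effect $f(1,0)-f(0,0)$ with a Lipschitz restriction on each side. Applying the first step of the proof of Corollary 2.1 to each side gives
$$
V_{\rm aff}=\max_{h_+,h_-\in[0,1/2]}\frac{(h_++h_-)^2}{1+\sum_{i:D_i=1}\psi(a_i(h_+))+\sum_{i:D_i=0}\psi(a_i(h_-))}.
$$
The jointly optimal weights are (2.2) with $\theta_0^*=h_++h_-$, where $\theta_i^*=a_i(h_+)$ for treated units and $\theta_i^*=-a_i(h_-)$ for controls.

## 3. Comparison with nonlinear estimators

### 3.1. A sharp efficiency bound

Let $\xi\sim N(0,1)$. For $\tau>0$, define
$$
\rho(\tau)\equiv\inf_g\max_{|t|\le\tau}E\left[(g(t+\xi)-t)^2\right],\qquad\mu(\tau)\equiv\frac{\tau^2}{(1+\tau^2)\rho(\tau)},\qquad\mu^*\equiv\sup_{\tau>0}\mu(\tau),
$$
and set $\mu(0)\equiv1$. Thus $\mu(\tau)\ge1$ is the ratio of the affine to the unrestricted minimax risk for a bounded normal mean.

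We use two known facts about this problem. First, $\mu^*\le1.25$ (Donoho, Liu, and MacGibbon, 1990); its numerical value is about 1.247. Second, $\rho(\tau)$ is attained by the posterior mean under a least favorable prior on $[-\tau,\tau]$ (see Casella and Strawderman, 1981), which is a bounded and continuous function.

**Theorem 3.1.** (i) If $\Theta$ is symmetric, then, with $\theta^*$ solving (2.1) and $\tau^2=\sum_i\psi(\theta_i^*)$,
$$
V_{\rm all}\ \le\ V_{\rm aff}\ \le\ \mu(\tau)\,V_{\rm all}\ \le\ \mu^*\,V_{\rm all}.
$$

(ii) For every $C>0$, the supremum of $V_{\rm aff}/V_{\rm all}$ for $\Theta_{\rm Lip}$, taken over all $n$ and all scalar designs $R_1,\dots,R_n\ge0$, equals $\mu^*$.

(iii) Without symmetry, $V_{\rm aff}\le2\mu^*V_{\rm all}$.

In particular, the worst-case root MSE of the ISY estimator never exceeds the smallest attainable value by more than 12%.

The lower bound on $V_{\rm all}$ cannot come from a normal approximation, because a single observation may carry a large weight. We use the following exact comparison instead.

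**Lemma 3.1.** Let $T:\{-\frac12,\frac12\}^n\to\mathbb R$ be any estimator, and let $\tilde T$ be the multilinear polynomial on $\mathbb R^n$ that agrees with it. If $Z_1,\dots,Z_n$ are independent with $E[Z_i]=\theta_i$ and $\mathrm{Var}(Z_i)\le1/4-\theta_i^2$, then
$$
E\left[(\tilde T(Z)-\theta_0)^2\right]\le E_\theta\left[(T(X)-\theta_0)^2\right].
$$

The idea behind this lemma is not new. The reduction of bounded to binary outcomes goes back to Hodges and Lehmann (1950), and Hull (2026) carries it out by multilinear interpolation. Evaluating a multilinear polynomial at Gaussian inputs is the device of Mossel, O'Donnell, and Oleszkiewicz (2010). Here we use it to transfer Gaussian minimax lower bounds to the binary model with their constants intact.

**Lemma 3.2.** Let $\theta^+,\theta^-\in\Theta$ and $e=(\theta^+-\theta^-)/2$. Suppose that $0<\sigma_i^2\le1/4-(\theta_i^\pm)^2$ for both signs and all $i\ge1$. Then, with $\tau^2=\sum_ie_i^2/\sigma_i^2$,
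$$
V_{\rm all}\ge\frac1{\mu(\tau)}\cdot\frac{e_0^2}{1+\tau^2}.
$$

Lemma 3.2 uses the *smallest* variances along a segment, which might seem wasteful. However, (2.1) shows that the affine risk is also determined by the variances at the endpoints $\pm\theta^*$, where they are smallest. The two expressions therefore match.

**Remark 3.1.** Any $Y_i\in[0,1]$ with mean $1/2+\theta_i$ has variance at most $1/4-\theta_i^2$. By Lemma 3.1, $V_{\rm aff}$ and $V_{\rm all}$ are unchanged when the worst case ranges over all independent $[0,1]$-valued outcomes. Theorems 2.2 and 3.1 thus hold for bounded outcomes as well.

### 3.2. Exact minimaxity

For a single unrestricted binomial proportion, $V_{\rm aff}=V_{\rm all}$ (Hodges and Lehmann, 1950). The next result shows that such equality is exceptional. Strict gaps in other models appear in Sacks and Strawderman (1982) and Hull (2026).

**Theorem 3.2.** Suppose that $\Theta$ is symmetric. Let $\theta^*$ solve (2.1), and let $I\equiv\{i:w_i^*\ne0\}$.

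(i) If $|I|\le2$, then $V_{\rm aff}=V_{\rm all}$.

(ii) If $|I|\ge3$ and $V_{\rm aff}=V_{\rm all}$, then $\sum_i\psi(\theta_i^*)^2=1$. If in addition $|I|\ge4$, then $|\theta_i^*|$ is the same for all $i\in I$.

**Corollary 3.1.** (i) Suppose that $\Theta=\Theta_{\rm Lip}$ and $d_i>0$ for all $i\ge1$. The ISY estimator is minimax among all estimators if and only if at most two of its weights are positive.

(ii) Consider the difference of two unrestricted binomial proportions, based on independent samples of sizes $n_1\ne n_2$ with $n_1,n_2\ge1$ and $n_1+n_2\ge4$. No affine estimator is minimax among all estimators.

ISY point to the problem in part (ii) as unsolved (see Lehmann and Casella, 1998, Example 5.1.9). We do not find its exact solution. Our results show that any solution is nonlinear and that the estimator (2.2) is within the factor $\mu^*$ of it.

## 4. Comparison with Gaussian-motivated estimators

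Let $\Theta=\Theta_{\rm Lip}$. The Gaussian-motivated weights $\tilde w$ studied by ISY solve
$$
V_g\equiv\min\Big\{\Big(\sum_iw_id_i\Big)^2+\tfrac14\sum_iw_i^2:\ w_i\ge0\text{ for all }i,\ \sum_iw_i=1\Big\}.
$$

**Theorem 4.1.** In every design, $V_{\rm aff}^{-1/2}\le V_g^{-1/2}+2$ and
$$
1\ \le\ \frac{\max_{\theta\in\Theta_{\rm Lip}}\mathrm{MSE}(0,\tilde w,\theta)}{V_{\rm aff}}\ \le\ \left(1+2\sqrt{V_g}\right)^2 .
$$
When $C=0$, the upper bound holds with equality for every $n$.

By Theorems 3.1 and 4.1, $V_{\rm all}\to0$ implies $V_g\to0$. The ratio therefore tends to one along every sequence of designs in which some estimator has vanishing worst-case MSE, whatever the dimension of the running variable. Under Assumption 3.1 of ISY, their Theorem 3.1 gives $V_{\rm aff}=O(n^{-2/3})$, so the ratio is $1+O(n^{-1/3})$.

## 5. Conclusion

For symmetric convex classes, the main conclusions of the Gaussian theory of minimax affine estimation under squared error hold for binary and bounded outcomes in finite samples. A hardest one-dimensional subproblem determines the optimal weights, and the sharp price of using an affine estimator is $\mu^*$. In particular, the constraints that ISY place on their weights cost nothing, and no estimator can reduce their worst-case MSE by more than 20%.

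For asymmetric classes satisfying Assumption 2.1, the best constant lies between $\mu^*$ and $2\mu^*$, and we have not determined it. Lemma 3.1 is specific to squared error, so sharp efficiency bounds for confidence intervals would need a different argument.

## Appendix A. Proofs

**Proof of Theorem 2.1.** (i) A number $t\ge0$ is feasible for at least one sign if and only if $t^2\le Q(\theta)$ for some $\theta\in\Theta$. Since $\max_\Theta Q\ge Q(0)\ge0$, we obtain $\max\{t_+,t_-\}^2=\max_\Theta Q$.

(ii) Because $b$ is affine,
$$
\tfrac12\nabla Q(\bar\theta)'(\theta-\bar\theta)=b(\bar\theta)\{b(\theta)-b(\bar\theta)\}-\sum_iw_i^2\bar\theta_i(\theta_i-\bar\theta_i).
$$
Hence $\bar\theta$ is stationary if and only if
$$
b(\bar\theta)b(\theta)\le Q(\bar\theta)+\sum_iw_i^2\bar\theta_i\theta_i\quad\text{for all }\theta\in\Theta.\tag{A.1}
$$
Let $\kappa=Q(\theta^+)=Q(\theta^-)$. For any $\theta\in\Theta$, we can choose $\bar\theta\in\{\theta^+,\theta^-\}$ with $b(\bar\theta)b(\theta)\ge0$. Doing so at $\theta=0$ in (A.1) shows that $\kappa\ge0$. For general $\theta$, (A.1) and the Cauchy–Schwarz inequality then give
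$$
|b(\bar\theta)||b(\theta)|\le\Big(\kappa+\sum_iw_i^2\bar\theta_i^2\Big)^{1/2}\Big(\kappa+\sum_iw_i^2\theta_i^2\Big)^{1/2}=|b(\bar\theta)|\Big(\kappa+\sum_iw_i^2\theta_i^2\Big)^{1/2}.
$$
Since $b(\bar\theta)\ne0$, it follows that $Q(\theta)\le\kappa$. ∎

**Proof of Theorem 2.2.** (i) For $\epsilon\ge0$, define the penalized Bayes risk
$$
r_\epsilon(c,w;\nu)\equiv\pi\,\mathrm{MSE}(c,w,\theta^+)+(1-\pi)\,\mathrm{MSE}(c,w,\theta^-)+\epsilon\sum_iw_i^2 .
$$
Splitting the prior second moment of $b$ into its squared mean and its variance yields
$$
r_\epsilon(c,w;\nu)=b(m)^2+\Big(\delta_0-\sum_iw_i\delta_i\Big)^2+\sum_iw_i^2(v_i+\epsilon).
$$
Suppose that $v_i+\epsilon>0$ for all $i$. Let $\Lambda_\epsilon=\sum_i\delta_i^2/(v_i+\epsilon)$ and $B=\delta_0/(1+\Lambda_\epsilon)$. Then $r_\epsilon$ is strictly convex in $(c,w)$, and its minimizer is
$$
w_i=\frac{B\delta_i}{v_i+\epsilon},\qquad c=m_0-\sum_iw_im_i .\tag{A.2}
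$$
At this minimizer, $b(m)=0$ and $\delta_0-\sum_iw_i\delta_i=B$. The minimum value is $J_\epsilon(\nu)\equiv\delta_0^2/(1+\Lambda_\epsilon)$.

*Lower bound.* For every $\nu$, we have $J_\epsilon(\nu)\downarrow J(\nu)$ as $\epsilon\downarrow0$. Interchanging two infima gives
$$
J(\nu)=\inf_{c,w}r_0(c,w;\nu)\le V_{\rm aff}.\tag{A.3}
$$

*Upper bound for fixed $\epsilon>0$.* The function $J_\epsilon$ is continuous on the compact set $[0,1]\times\Theta^2$. Let $\nu_\epsilon=(\pi,\theta^+,\theta^-)$ maximize it. The maximum is positive by Assumption 2.1, so $\pi\in(0,1)$ and $B\ne0$. Let $(c_\epsilon,w_\epsilon)$ be given by (A.2) at $\nu_\epsilon$, and let $b$ and $Q$ refer to this estimator.

On an open neighborhood of $\nu_\epsilon$ in $\mathbb R^{2n+3}$, we still have $\pi\in(0,1)$ and $v_i+\epsilon>0$, so the algebra above remains valid. On this neighborhood, the function $\nu\mapsto r_\epsilon(c_\epsilon,w_\epsilon;\nu)-J_\epsilon(\nu)$ is smooth and nonnegative, and it vanishes at $\nu_\epsilon$. Its gradient therefore vanishes at $\nu_\epsilon$, which means that
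$$
\partial_\pi J_\epsilon=Q(\theta^+)-Q(\theta^-),\qquad\nabla_{\theta^+}J_\epsilon=\pi\nabla Q(\theta^+),\qquad\nabla_{\theta^-}J_\epsilon=(1-\pi)\nabla Q(\theta^-).
$$
Since $\Theta$ is convex, the first-order conditions for the maximum imply that $Q(\theta^+)=Q(\theta^-)$ and that both points are stationary. Moreover,
$$
\pi b(\theta^+)+(1-\pi)b(\theta^-)=0,\qquad\sqrt{\pi(1-\pi)}\,\{b(\theta^+)-b(\theta^-)\}=B\ne0,
$$
so $b(\theta^+)b(\theta^-)<0$. Theorem 2.1(ii) now gives
$$
V_{\rm aff}\le\max_{\theta\in\Theta}\mathrm{MSE}(c_\epsilon,w_\epsilon,\theta)=r_0(c_\epsilon,w_\epsilon;\nu_\epsilon)\le J_\epsilon(\nu_\epsilon).\tag{A.4}
$$

*Passage to the limit.* As $\epsilon\downarrow0$, the maximum $J_\epsilon(\nu_\epsilon)$ decreases to a limit $M\ge V_{\rm aff}$. Take a subsequence along which $\nu_\epsilon\to\nu^*$. For fixed $\epsilon'>0$ and all $\epsilon<\epsilon'$, we have $M\le J_{\epsilon'}(\nu_\epsilon)$, so $M\le J_{\epsilon'}(\nu^*)$ by continuity. Letting $\epsilon'\downarrow0$ and using (A.3), we obtain
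$$
V_{\rm aff}\le M\le J(\nu^*)\le V_{\rm aff}.
$$
Thus $V_{\rm aff}=\max_\nu J(\nu)$. This value is positive because $J(1/2,\theta,0)>0$ whenever $\theta_0\ne0$.

*The estimator.* The worst-case MSE is continuous in $(c,w)$ and is at least $\mathrm{MSE}(c,w,0)=c^2+\sum_iw_i^2/4$. By (A.4), $(c_\epsilon,w_\epsilon)$ is therefore bounded as $\epsilon\downarrow0$, and each of its limit points is minimax among affine estimators. If $\nu$ maximizes $J$, every minimax affine estimator satisfies $r_0(c,w;\nu)\le V_{\rm aff}=J(\nu)$, and so minimizes $r_0(\cdot;\nu)$. When all $v_i>0$, the only minimizer is (A.2) with $\epsilon=0$.

(ii) For any $\nu$, we have $\delta=s(\theta^+-\theta^-)/2$ with $s=2\sqrt{\pi(1-\pi)}\le1$. Symmetry and convexity imply $\delta\in\Theta$. Since $v_i\le1/4-\delta_i^2$,
$$
J(\nu)\le\frac{\delta_0^2}{1+\sum_i\psi(\delta_i)}=J(\tfrac12,\delta,-\delta).
$$
It thus suffices to maximize over priors of the form $(1/2,\theta,-\theta)$, which gives (2.1). The maximum is positive, so $|\theta_i^*|<1/2$ for $i\ge1$. Part (i) with $\nu=(1/2,\theta^*,-\theta^*)$ gives (2.2). ∎

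**Proof of Corollary 2.1.** If $\theta\in\Theta_{\rm Lip}$ and $|\theta_0|=h$, then $|\theta_i|\ge a_i(h)$. The vector $(h,a_1(h),\dots,a_n(h))'$ attains these bounds. It belongs to $\Theta_{\rm Lip}$ because, with $d_0=0$,
$$
|a_i(h)-a_j(h)|\le|d_i-d_j|\le C\|R_i-R_j\|.
$$
As $\psi(x)$ increases in $|x|$, problem (2.1) reduces to maximizing the continuous function $F(h)=h^2/\{1+\sum_i\psi(a_i(h))\}$ over $[0,1/2]$.

Using $\psi'(x)=x/\{2(1/4-x^2)^2\}$ and $a_i(h)\{h-a_i(h)\}=d_ia_i(h)$, we find that, on $(0,1/2)$,
$$
F'(h)=\frac{2h\{1-G(h)\}}{\{1+\sum_i\psi(a_i(h))\}^2}.
$$
Since $G$ is nondecreasing, $h^*$ maximizes $F$. Write $a_i=a_i(h^*)$. Then $a_i<1/2$ by Theorem 2.2(ii), and $G(h^*)\le1$ by continuity. The weights (2.2) are nonnegative, and
$$
\sum_i\frac{h^*a_i}{1/4-a_i^2}-\sum_i\psi(a_i)=\sum_i\frac{d_ia_i}{1/4-a_i^2}\le\sum_i\frac{d_ia_i/4}{(1/4-a_i^2)^2}\le G(h^*)\le1 .
$$
This is equivalent to $\sum_iw_i^*\le1$. The unique unconstrained minimizer thus satisfies the constraints of ISY and is their estimator. ∎

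**Proof of Lemma 3.1.** Fix $\theta$ and expand the polynomial around it:
$$
\tilde T(z)=\sum_{A\subset\{1,\dots,n\}}t_A\prod_{i\in A}(z_i-\theta_i).
$$
The coefficients depend only on $T$ and $\theta$. By independence, the products $\prod_{i\in A}(Z_i-\theta_i)$ are orthogonal for distinct sets $A$. Hence
$$
E\left[(\tilde T(Z)-\theta_0)^2\right]=(t_\emptyset-\theta_0)^2+\sum_{A\ne\emptyset}t_A^2\prod_{i\in A}\mathrm{Var}(Z_i).
$$
The same identity holds for $X$, with $\mathrm{Var}(X_i)=1/4-\theta_i^2$. The right-hand side is nondecreasing in each variance. ∎

**Proof of Lemma 3.2.** We may assume $e_0\ne0$. For $s\in[-1,1]$, let $\theta(s)=(\theta^++\theta^-)/2+se\in\Theta$. By concavity, $1/4-\theta_i(s)^2\ge\sigma_i^2$ for all such $s$. Lemma 3.1 implies that $V_{\rm all}$ is at least the minimax risk for estimating $\theta_0(s)$ from independent observations $Z_i\sim N(\theta_i(s),\sigma_i^2)$.

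If $\tau=0$, the distribution of $Z$ does not depend on $s$, and this risk is $e_0^2$. If $\tau>0$, the statistic
$$
\tau^{-1}\sum_i\frac{e_i\{Z_i-\theta_i(0)\}}{\sigma_i^2}
$$
is sufficient and has the distribution $N(t,1)$, where $t=s\tau\in[-\tau,\tau]$. The target is $\theta_0(0)+(e_0/\tau)t$. The minimax risk is therefore $e_0^2\rho(\tau)/\tau^2=e_0^2/\{\mu(\tau)(1+\tau^2)\}$. ∎

**Proof of Theorem 3.1.** (i) Apply Lemma 3.2 with $\theta^\pm=\pm\theta^*$ and $\sigma_i^2=1/4-(\theta_i^*)^2>0$. Then $\tau^2=\sum_i\psi(\theta_i^*)$, and $e_0^2/(1+\tau^2)=V_{\rm aff}$ by (2.1).

(ii) The construction adapts a known reduction: combining an unbiased estimator with a precise estimator of bounded bias is a bounded normal mean problem (Bickel, 1984; Armstrong, Kline, and Sun, 2025).

Fix $\tau>0$. For an integer $k>\tau^2$, let $d=\tau/(2\sqrt k)$. Place $k$ observations at $R=0$ and $k^2$ observations at $R=d/C$. The centered outcomes have mean $\theta_0$ in the first group and a common mean $\eta$ in the second. The restrictions are $\theta_0,\eta\in[-1/2,1/2]$ and $|\theta_0-\eta|\le d$. Evaluating (2.1) at $(\theta_0,\eta)=(d,0)$ gives
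$$
4kV_{\rm aff}\ge\frac{\tau^2}{1+\tau^2/(1-\tau^2/k)}\ \longrightarrow\ \frac{\tau^2}{1+\tau^2}\qquad(k\to\infty).\tag{A.5}
$$

Let $g$ be a bounded continuous rule that attains $\rho(\tau)$. Let $\bar X_1$ and $\bar X_2$ be the two group means, and let $\xi\sim N(0,1)$ be independent of the data. Consider the randomized estimator
$$
T=\bar X_2+\frac{g(U)}{2\sqrt k},\qquad U=2\sqrt k(\bar X_1-\bar X_2)+2\bar X_2\xi .
$$
Write $t=2\sqrt k(\theta_0-\eta)\in[-\tau,\tau]$ and $\zeta=2\sqrt k(\bar X_2-\eta)$, so that $E[\zeta^2]\le1/k$. Then
$$
2\sqrt k(T-\theta_0)=g(U)-t+\zeta,\qquad U=t+2\sqrt k(\bar X_1-\theta_0)+2\bar X_2\xi-\zeta .
$$

For each $k$, choose a parameter that maximizes the MSE of $T$. Every subsequence has a further subsequence along which $t\to t_\infty$ and $\eta\to\eta_\infty$, and hence $\theta_0\to\eta_\infty$. Along it, $2\sqrt k(\bar X_1-\theta_0)$ converges in distribution to $N(0,1-4\eta_\infty^2)$. This follows from the Lindeberg theorem, or from Chebyshev's inequality if the limiting variance is zero. The independent term $2\bar X_2\xi$ converges in distribution to $N(0,4\eta_\infty^2)$. Thus $U$ converges in distribution to $N(t_\infty,1)$. Because $g$ is bounded and continuous and $E[\zeta^2]\to0$,
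$$
4kE\left[(T-\theta_0)^2\right]\to E\left[(g(t_\infty+\xi)-t_\infty)^2\right]\le\rho(\tau).
$$
It follows that $\limsup_k4kV_{\rm all}\le\rho(\tau)$. Together with (A.5), this gives $\liminf_kV_{\rm aff}/V_{\rm all}\ge\mu(\tau)$. Taking the supremum over $\tau$ and using part (i) proves the claim.

(iii) Fix any $\nu=(\pi,\theta^+,\theta^-)$ and let $e=(\theta^+-\theta^-)/2$. Since $v_i\le1/4$ and $\delta=se$ with $s\in[0,1]$,
$$
J(\nu)\le\frac{\delta_0^2}{1+4\sum_i\delta_i^2}\le\frac{e_0^2}{1+4\sum_ie_i^2}.
$$
The points $\theta^\pm/\sqrt2$ belong to $\Theta$ because $0\in\Theta$, and all variances at these points are at least $1/8$. Applying Lemma 3.2 to them with $\sigma_i^2=1/8$ gives
$$
V_{\rm all}\ge\frac{e_0^2/2}{\mu^*(1+4\sum_ie_i^2)}\ge\frac{J(\nu)}{2\mu^*}.
$$
Maximizing over $\nu$ and using Theorem 2.2(i) completes the proof. ∎

**Proof of Theorem 3.2.** Take $\theta_0^*>0$ without loss of generality. Write $\lambda_i=\psi(\theta_i^*)$, $\Lambda=\sum_i\lambda_i$, and $B=\theta_0^*/(1+\Lambda)$. By (2.2), $I=\{i\ge1:\theta_i^*\ne0\}$, and for $i\in I$,
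$$
w_i^*\theta_i^*=B\lambda_i,\qquad\frac{w_i^*}{4\theta_i^*}=B(1+\lambda_i).\tag{A.6}
$$

(i) Under the prior $(1/2,\theta^*,-\theta^*)$, the posterior mean of $\theta_0$ is an odd function of $(X_i)_{i\in I}$. Its multilinear expansion therefore has only terms of odd degree, so it is linear when $|I|\le2$. By (A.3), the Bayes risk then equals $J(1/2,\theta^*,-\theta^*)=V_{\rm aff}$. Hence $V_{\rm all}\ge V_{\rm aff}$.

(ii) Let $b$ and $Q$ refer to $T^*=\sum_iw_i^*X_i$. We have $b(\theta^*)=B$, and the MSE at $\theta^*$ is $B^2(1+\Lambda)=V_{\rm aff}$. Thus $\theta^*$ maximizes $Q$ and is stationary, and
$$
\kappa\equiv Q(\theta^*)=B^2\Big(1-\sum_i\lambda_i^2\Big)\ge Q(0)=0 .
$$

We first describe all maximizers of $Q$. Let $u(\theta)=(\sqrt\kappa,w_1^*\theta_1,\dots,w_n^*\theta_n)'$. If $Q(\theta)=\kappa$ and $b(\theta)\ge0$, then $b(\theta)=\|u(\theta)\|_2$, and (A.1) reads
$$
\|u(\theta^*)\|_2\,\|u(\theta)\|_2\le u(\theta^*)'u(\theta).
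$$
Equality must hold in the Cauchy–Schwarz inequality, so $u(\theta)=su(\theta^*)$ and $b(\theta)=sB$ for some $s\ge0$. If $b(\theta)<0$, the same argument applies to $-\theta$. Since $\theta_0=b(\theta)+\sum_iw_i^*\theta_i$, every maximizer satisfies, for some $s\in\mathbb R$,
$$
\theta_i=s\theta_i^*\ \text{ for all }i\in I\cup\{0\},\qquad\text{with }s^2=1\text{ if }\kappa>0.\tag{A.7}
$$

The sample space is finite, $\Theta$ is compact, and the risk is continuous in $\theta$ and convex in the estimator. By the minimax theorem (Wald, 1950), some prior $\Pi$ has Bayes risk $V_{\rm all}$. If $V_{\rm aff}=V_{\rm all}$, then $T^*$ is a Bayes rule for $\Pi$, and its MSE equals $V_{\rm aff}$ almost surely under $\Pi$. Hence (A.7) holds almost surely, and $T^*-\theta_0$ is orthogonal to every function of $X$ under the joint distribution.

For a nonempty $A\subset I$, let $r=|A|$ and $\lambda_A=\sum_{i\in A}\lambda_i$. Using $X_i^2=1/4$, (A.6), and (A.7), we obtain
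$$
E_\theta\Big[(T^*-\theta_0)\prod_{i\in A}X_i\Big]=B\Big(\prod_{i\in A}\theta_i^*\Big)\left\{s^{r-1}(r+\lambda_A)+s^{r+1}(\Lambda-\lambda_A)-s^{r+1}(1+\Lambda)\right\}.
$$
Averaging over $\Pi$ gives
$$
(r+\lambda_A)E_\Pi[s^{r-1}]=(1+\lambda_A)E_\Pi[s^{r+1}].
$$
The case $r=1$ yields $E_\Pi[s^2]=1$. The case $r=3$ then yields
$$
E_\Pi[s^4]=\frac{3+\lambda_A}{1+\lambda_A}>1 .
$$
By (A.7), this forces $\kappa=0$, that is, $\sum_i\lambda_i^2=1$. It also shows that $\lambda_A$ is the same for all three-element subsets of $I$. If $|I|\ge4$, comparing triples that differ in one element shows that $\lambda_i$, and hence $|\theta_i^*|$, is constant on $I$. ∎

**Proof of Corollary 3.1.** (i) If $|I|\le2$, Theorem 3.2(i) applies. If $|I|\ge3$, then $d_ia_i(h^*)>0$ for $i\in I$, so
$$
\sum_i\psi(a_i(h^*))^2<G(h^*)\le1 .
$$
Theorem 3.2(ii) then gives $V_{\rm aff}>V_{\rm all}$.

(ii) Write the two success probabilities as $1/2+h_1$ and $1/2-h_2$. Problem (2.1) is to maximize
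$$
\frac{(h_1+h_2)^2}{1+n_1\psi(h_1)+n_2\psi(h_2)}
$$
over $[-1/2,1/2]^2$. A maximizer is interior and has $h_1+h_2\ne0$. The first-order conditions give $n_1\psi'(h_1)=n_2\psi'(h_2)\ne0$. Hence $h_1$ and $h_2$ are nonzero, so $|I|=n_1+n_2\ge4$. Since $\psi'$ is odd and $n_1\ne n_2$, we also have $|h_1|\ne|h_2|$. Theorem 3.2(ii) gives $V_{\rm aff}>V_{\rm all}$. ∎

**Proof of Theorem 4.1.** The estimator with weights $\tilde w$ has absolute bias at most $\sum_i\tilde w_id_i$ and variance at most $\sum_i\tilde w_i^2/4$. Its worst-case MSE thus lies between $V_{\rm aff}$ and $V_g$. Both bounds on the ratio follow once we show that $V_{\rm aff}^{-1/2}\le V_g^{-1/2}+2$.

Suppose first that $d_i=0$ for all $i$. Then $G(h)=n\psi(h)^2$, and Corollary 2.1 gives $V_{\rm aff}=1/\{4(1+\sqrt n)^2\}$. Also, $\tilde w_i=1/n$, and the MSE of this estimator at $\theta=0$ is $V_g=1/(4n)$. Both upper bounds in the theorem hold with equality.

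Otherwise, there is an $\ell>0$, possibly larger than $1/2$, such that $\sum_id_ia_i(\ell)=1/4$. Then $\ell\sum_ia_i(\ell)=1/4+\sum_ia_i(\ell)^2$. Using the weights $a_i(\ell)/\sum_ja_j(\ell)$ in the definition of $V_g$ gives
$$
V_g\le\frac{1/16+\sum_ia_i(\ell)^2/4}{\{\sum_ia_i(\ell)\}^2}=\frac1N,\qquad\text{where }N\equiv\ell^{-2}+S,\quad S\equiv4\ell^{-2}\sum_ia_i(\ell)^2 .
$$
For $0<h\le\ell$ with $h<1/2$, we have $a_i(h)\le h$ and $a_i(h)/h\le a_i(\ell)/\ell$. With $F$ as in the proof of Corollary 2.1, it follows that
$$
\frac1{V_{\rm aff}}\le\frac1{F(h)}\le\frac1{h^2}+\frac S{1-4h^2}.\tag{A.8}
$$
Let $h_0=\{2(2+\sqrt N)\}^{-1/2}<1/2$, so that $1-4h_0^2=\sqrt N/(2+\sqrt N)$. If $h_0\le\ell$, then (A.8) at $h=h_0$ and $S\le N$ give
$$
1/V_{\rm aff}\le2(2+\sqrt N)+\sqrt N(2+\sqrt N)=(2+\sqrt N)^2 .
$$
If $\ell<h_0$, then (A.8) at $h=\ell$ gives
$$
1/V_{\rm aff}\le N/(1-4h_0^2)=\sqrt N(2+\sqrt N).
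$$
In both cases, $V_{\rm aff}^{-1/2}\le2+\sqrt N\le2+V_g^{-1/2}$. ∎
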